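# The Privacy Cost of Bootstrapping: Minimax Rates for Differentially Private Policy Evaluation with Nonlinear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal difference (TD) methods evaluate a policy from short fragments of experience. We determine what this restriction costs under differential privacy. The data are $m$ Markov trajectories of length $n$, the effective horizon is $H$, and the normalized value function lies in an arbitrary class of size $e^L$. For every $k\le H$, we find the minimax squared error of methods that learn from a replay buffer of $k$-step fragments, up to absolute constants. When the chain mixes in $O(H)$ steps, this error is $\frac{HL}{mn}(1+\frac1{k\epsilon})$ if single transitions are protected, and $\frac{HL}{km\epsilon}$ if trajectories are protected. For unrestricted methods the two rates are $\frac{L}{mn}(H+\frac1\epsilon)$ and $\frac{HL}{mn\epsilon}(1+\frac{L}{m\epsilon})$. The last holds up to logarithms, once $m\epsilon$ exceeds a logarithm. Thus one-step methods, which we show are minimax optimal without privacy, lose a factor of up to $H$ under the first notion and up to $n$ under the second. It also follows that Markovian sampling can be $H$ times more accurate than independent sampling at the same privacy level.

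## 1 Introduction

Reinforcement learning (RL) is often trained on records of individual people, such as treatment histories. Differential privacy (DP) limits what the learned model reveals about these records. The protected unit may be one transition or one person's whole trajectory.

Policy evaluation (PE) is the basic estimation problem in RL. Balle, Gomrokchi and Precup [3] gave the first private PE algorithms, using Monte Carlo returns and linear models. Zhao, Ze, Dong, Wang and Li [21] turned to TD learning, because it does not need full trajectories, and allowed nonlinear models with $d$ parameters. For independent transitions, they bound a stationarity measure by $\widetilde O(d^{1/8}(n\epsilon)^{-1/4})$ when one transition is protected. When one of $m$ trajectories is protected, their bound is $\widetilde O(d^{1/8}n^{1/4}(m\epsilon)^{-1/4})$, which grows with the trajectory length. They leave Markovian sampling open.

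Two questions underlie that work. How accurately can a nonlinear value function be learned privately from Markov data? Is anything lost by learning from transitions rather than trajectories? We answer both, measuring the error in the value function itself.

Let $N=mn$, and let $\tau$ be a mixing parameter with $6H\le\tau\le n$. A *$k$-step method* is any algorithm that sees only the multiset of $k$-step fragments of the data. The minimax squared errors are as follows, up to absolute constants and truncation at 1.

| | No privacy | One transition protected | One trajectory protected |
|---|---|---|---|
| $k$-step methods, $1\le k\le H$ | $\dfrac{\tau L}{N}$ | $\dfrac LN\left(\tau+\dfrac{H}{k\epsilon}\right)$ | $\dfrac{HL}{km\epsilon}$ |
| All methods | $\dfrac{\tau L}{N}$ | $\dfrac LN\left(\tau+\dfrac1\epsilon\right)$ | $\dfrac{\tau L}{mn\epsilon}$ |

*Table 1. The last entry assumes $m\epsilon\ge C(L+\log n)$. Appendix A treats smaller $m$.*

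The gap between the rows is caused by privacy alone, since the multiset of one-step transitions is a sufficient statistic for a Markov chain. A $k$-step method cannot distinguish datasets that are rearrangements of each other. We show that a few edits, combined with such rearrangements, connect datasets whose value functions are very different.

Our contributions are the following.

- We give a private $k$-step TD estimator with a global error bound for every finite class, and hence for Lipschitz parametric models. It allows misspecification and needs no convexity, Bellman completeness or stationarity. It weights TD errors by the gradient of a convex potential, chosen so that the signal controls the noise along every trajectory.
- We prove matching lower bounds for all $k$-step methods, regardless of running time. We also show that $N$ independent transitions force error $\Omega(HL/(N\epsilon))$, which can exceed the Markovian rate by a factor of order $H$.
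- We give estimators that protect whole trajectories and improve as $1/n$. One of them needs only $O(\epsilon^{-1}\log(N/\delta))$ trajectories.

These results are statistical. Our estimators search the class and are not computationally efficient for large models.

**Notations.** The letters $c,C$ denote positive absolute constants that may change from line to line. The symbol $\widetilde O$ hides powers of $\log(N/\delta)$. We write $p\approx_{\epsilon,\delta}q$ if $p(E)\le e^\epsilon q(E)+\delta$ and $q(E)\le e^\epsilon p(E)+\delta$ for all events $E$.

## 2 Related Work

**Temporal Difference Learning.** Duan and Wainwright [6] study multi-step kernel TD on one trajectory, including mixing and misspecification. For unstructured classes, Xie and Jiang [18] introduced pairwise tournaments that avoid Bellman completeness. Liu et al. [12] base the comparisons on linear TD moments, and van der Laan, Syrgkanis and Kallus [16] give oracle inequalities under misspecification. These tournaments are nonprivate and address off-policy data. We use the same format with a different comparison statistic, which yields the sharp on-policy dependence on $H$. The idea that one of two disagreeing forecasters must lose a fair bet appears in Vovk [17].

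**Differential Privacy and Applications.** Besides [3, 21], gradient perturbation is used for linear off-policy evaluation in [19]. Faster stationarity rates for private nonconvex-strongly-concave problems appear in [20]. Those algorithms are efficient, but stationarity does not bound the error of a nonlinear value estimate, so their bounds and ours measure different things.

He and Zhou [10] apply the exponential mechanism to general function classes in online RL. They obtain regret of order $K^{3/5}$ over $K$ episodes under coverability, assuming Bellman completeness when transitions are stochastic. Gupta, Guzmán and Ullah [9] give nearly tight bounds for learning a finite transition matrix under both privacy units. Their trajectory-level rates require each trajectory to be long enough to visit every state. Sopa, Avella Medina and Rush [14] treat longitudinal linear regression.

For independent records, user-level privacy is studied in [8, 11]. From Ghazi et al. [8] we take the clipped exponential mechanism and the deletion-stability test, which builds on [7]. Private tournaments appear in [4]. Our lower bounds use private Assouad arguments [1], the score attack [5], and Ukkonen's transposition of strings with equal $q$-gram counts [15]. To our knowledge, no earlier work gives minimax rates for private PE over general classes, or separates private TD methods by fragment length.

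## 3 Preliminaries

### 3.1 Policy Evaluation

A fixed policy induces a Markov reward process on a state space $\mathcal S$. The initial state has an arbitrary law. Given the past, $(r_t,s_{t+1})\in[0,1]\times\mathcal S$ is drawn from an unknown kernel depending on $s_t$. Let $\gamma\in[1/2,1)$ and $H=\lceil1/(1-\gamma)\rceil$. The normalized value function is
$$V(s)=(1-\gamma)\,\mathbb E\Big[\sum_{t\ge0}\gamma^tr_t\ \Big|\ s_0=s\Big]\in[0,1].$$
Episodes end by time $n$ in an absorbing state $\bot$ with zero reward. Theorem 5.2 also covers trajectories that do not end. We observe $m$ independent episodes and use the norm
$$\|g\|^2=\frac1n\sum_{t<n}\mathbb E\,g(s_t)^2 .$$

The first assumption describes the model.

**Assumption 3.1 (Function class).** The class $\mathcal F$ consists of functions $\mathcal S\to[0,1]$ that vanish at $\bot$, and $\log|\mathcal F|\le L$ with $L\ge1$.

Let $f^*$ minimize $\|f-V\|$ over $\mathcal F$, and put $\zeta=\|f^*-V\|^2$. If a model $V_\theta(s)$ is $G$-Lipschitz in $\theta$ on the unit ball of $\mathbb R^d$, a net of accuracy $1/N$ has $L=O(d\log(2+GN))$.

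The second assumption quantifies temporal dependence.

**Assumption 3.2 (Dependence time).** The number $\tau\in[H,n]$ satisfies, almost surely and for each $t<n$,
$$\sum_{u=t}^{n-1}\mathrm{TV}\big(\mathrm{law}(s_u\mid s_t),\ \mathrm{law}(s_u)\big)\le\tau .$$

The choice $\tau=n$ is always valid. If the laws from any two starting states are within total variation $1/2$ after $t_{\rm mix}$ steps, the sum is at most $2t_{\rm mix}$. This remains true if a clock is added to the state to end the episode.

A *dataset* is any $m\times n$ array of triples $(s,r,s')\in\mathcal S\times[0,1]\times\mathcal S$. Each row is continued past its end by copies of $(\bot,0,\bot)$.

**Definition 3.1 ($k$-step method).** A *window* is a list of $k$ consecutive triples in a row, starting at one of the positions $0,\dots,n-1$. The *buffer* is the multiset of all $N$ windows. A *$k$-step method* is any randomized function of the buffer.

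Every algorithm that accesses the data by drawing transitions uniformly at random, as in [21], is a one-step method.

### 3.2 Differential Privacy

We use the two notions of [21], with $0<\epsilon\le1$ throughout.

**Definition 3.2.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP *at transition level* if $\mathcal A(D)\approx_{\epsilon,\delta}\mathcal A(D')$ whenever $D,D'$ differ in one triple. It is $(\epsilon,\delta)$-DP *at trajectory level* if this holds whenever they differ in one row.

Privacy is required on all datasets. The Markov model is used only for accuracy.

**Lemma 3.1 (Exponential mechanism [13]).** Suppose each score $S(f)$ changes by at most $\Gamma$ between neighbouring datasets. Then sampling $\hat f\in\mathcal F$ with probability proportional to $\exp(-\epsilon S(f)/(2\Gamma))$ is $(\epsilon,0)$-DP. The excess $S(\hat f)-\min S$ has mean at most $2\Gamma L/\epsilon$. It exceeds $2\Gamma(L+y)/\epsilon$ with probability at most $e^{-y}$.

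## 4 Algorithm

For $(a,b)\in[0,1]^2$, define a potential and a weight by
$$\Phi(a,b)=(a-b)^2+\frac{(a-b)^2}{2+a+b},\qquad w(a,b)=-\frac{\partial\Phi}{\partial a}(a,b).$$
We have $|w|\le3$ (Lemma B.1). For a window with first state $s$, rewards $r_0,\dots,r_{k-1}$ and last state $s^+$, the TD error of $f$ is
$$\mathrm{td}_f=\rho+\gamma^kf(s^+)-f(s)\in[-1,1],\qquad \rho=(1-\gamma)\sum_{j<k}\gamma^jr_j .$$

> **Algorithm 1: Private TD tournament**
>
> **Input:** the buffer, $\mathcal F$, $\epsilon$, and a sensitivity bound $\Gamma$.
> 1. For all $f,g\in\mathcal F$, compute $X(f,g)=\sum_{\text{windows}}w(f(s),g(s))\,\mathrm{td}_f$.
> 2. Set $\Lambda(f,g)=X(f,g)-X(g,f)$ and $S(f)=\max_g\Lambda(f,g)$.
> 3. Output $\hat f$ with probability proportional to $\exp(-\epsilon S(f)/(2\Gamma))$.

The rival $g$ plays the role of the dual variable in [21], and is never released. The first term of $\Phi$ alone would give the usual weight $2(g-f)$. That term is flat along the diagonal, so it ignores transitions in which $f$ and $g$ jump together. Such transitions still add noise. The second term supplies the curvature needed to absorb it.

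## 5 Theoretical Results

### 5.1 Privacy Analysis

**Theorem 5.1 (Privacy).** For every $k$, Algorithm 1 is $(\epsilon,0)$-DP at transition level with $\Gamma=30$, and at trajectory level with $\Gamma=12n$.

*Proof.* Each summand of $X$ lies in $[-3,3]$. A triple supplies the first state of one window and the last state of at most one window. Changing it alters these summands by at most 12 in total. In all other windows it affects only $\rho$, with total coefficient at most $(1-\gamma)\sum_j\gamma^j=1$. So $X$ changes by at most 15, and $\Lambda$ and $S$ by at most 30. A row affects $n$ windows, so replacing it changes $S$ by at most $12n$. Apply Lemma 3.1. ∎

Although a transition occurs in $k$ windows, the sensitivity does not grow with $k$.

### 5.2 Utility Analysis

**Utility Metric.** For a family $\mathfrak A$ of algorithms, the minimax risk is
$$\mathfrak R(\mathfrak A)=\sup_{\mathcal S,\mathcal F}\ \inf_{\mathcal A\in\mathfrak A}\ \sup\ \mathbb E\|\mathcal A(D)-V\|^2 .$$
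The outer supremum is over classes satisfying Assumption 3.1. The inner one is over processes satisfying Assumption 3.2 with $V\in\mathcal F$. The output need not belong to $\mathcal F$.

**Theorem 5.2 (Utility).** Under Assumptions 3.1 and 3.2, for $1\le k\le H$, Algorithm 1 satisfies
$$\mathbb E\|\hat f-V\|^2\le C\left(\frac Hk\,\zeta+\frac{\tau L}{N}+\frac Hk\cdot\frac{\Gamma L}{N\epsilon}\right).$$
The exact minimizer of $S$ satisfies this bound without the last term. If the rows are the first $n$ steps of chains that do not terminate, both bounds hold with an added term $CH/n$.

In particular, take one continuing Markov trajectory and $k=H$. At transition level the error is
$$O\Big(\zeta+\frac{\tau L}{n}+\frac{L}{n\epsilon}\Big).$$
This answers the statistical part of the question on Markovian sampling in [21]. The privacy term contains neither the horizon nor the mixing time.

**Theorem 5.3 (Lower bounds).** Let $6H\le\tau\le n$, $1\le k\le H$ and $0\le\delta\le c\epsilon$. In each case below, the minimax risk is at least $c\min\{1,\varrho\}$.

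| Case | Algorithms | $\varrho$ |
|---|---|---|
| (a) | all, without privacy | $\tau L/N$ |
| (b) | all, $(\epsilon,\delta)$-DP at transition level | $L/(N\epsilon)$ |
| (c) | all, $(\epsilon,\delta)$-DP at trajectory level | $\tau L/(N\epsilon)$ |
| (d) | $k$-step, $(\epsilon,\delta)$-DP at transition level | $HL/(kN\epsilon)$ |
| (e) | $k$-step, $(\epsilon,\delta)$-DP at trajectory level | $HL/(km\epsilon)$ |
| (f) | as in (b), given $N$ independent transitions | $HL/(N\epsilon)$ |

In (f), each observation has the law of $(s_t,r_t,s_{t+1})$ with $t$ uniform on $\{0,\dots,n-1\}$.

Combining Theorems 5.1–5.3 with Theorem A.1 gives the main result.

**Theorem 5.4 (Minimax rates).** Under the conditions of Theorem 5.3, each entry of Table 1, truncated at 1, equals the corresponding minimax risk up to absolute constants. For the last entry we assume $m\epsilon\ge C(L+\log n)$.

**Discussion.** Suppose $\tau$ is of order $H$ and the rates are below 1. At transition level, $H$-step methods pay nothing for privacy as long as $\epsilon\ge1/H$. One-step methods are worse by a factor of order $\min\{H,1/\epsilon\}$. By (f), every method given independent transitions loses at least this factor. At trajectory level, longer trajectories do not help $k$-step methods at all, while the unrestricted risk decreases as $1/n$.

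The gain at transition level uses redundancy: one change of course is visible in the next $H$ records. Transition-level DP does not prevent inference from those records. Trajectory-level DP is the appropriate notion when such inference is the concern.

## 6 Conclusions

Without privacy, one-step transitions suffice for minimax optimal policy evaluation over arbitrary classes. With privacy, fragment length matters, and Table 1 gives its value up to constants. Two questions remain. One is which nonlinear classes admit efficient algorithms with these rates. The other is the rate when trajectories are few and $\tau\gg H$, where Theorems A.2 and A.3 leave a factor $\tau/H$ in one term.

## A Privacy and Utility with Access to Whole Trajectories

By Theorem 5.3(e), an estimator that benefits from long trajectories must use more than the buffer. For row $i$, define
$$G_{i,t}=(1-\gamma)\sum_{u=t}^{n-1}\gamma^{u-t}r_{i,u},\qquad \ell_i(f)=\frac1{100\tau}\sum_{t<n}\big(f(s_{i,t})-G_{i,t}\big)^2 .$$
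In this appendix Assumptions 3.1 and 3.2 hold, and the algorithms know $\tau$ and a bound $\bar\zeta\ge\zeta$. Privacy does not depend on these numbers being correct. Put $\bar R=n\bar\zeta/(100\tau)$ and $x=L/(m\epsilon)$.

> **Algorithm 2: Many trajectories**
>
> Let $b=30+1200\bar R$, and let $\mathrm{clip}_b$ be the projection onto $[-b,b]$. Run the selection step of Algorithm 1 with $S(f)=\max_g\Lambda(f,g)$, where $\Lambda(f,g)=\sum_i\mathrm{clip}_b(\ell_i(f)-\ell_i(g))$ and $\Gamma=2b$.

**Theorem A.1.** Algorithm 2 is $(\epsilon,0)$-DP at trajectory level. If $m\epsilon\ge C(L+\log n)$, then $\mathbb E\|\hat f-V\|^2\le C(\bar\zeta+\tau x/n)$.

A large model can have $L\gg m$. For that case, let $0<\delta\le1/2$ and set
$$K=\lceil8\log(N/\delta)\rceil,\qquad m_1=\lfloor m\epsilon/2\rfloor,\qquad m_0=m_1-2K,$$
$$y_0=\frac{100K^3(4L+8K^2)}{m_0},\qquad R_0=6\bar R+y_0+y_0^2,\qquad \lambda_0=\frac1{100K^3\sqrt{1+R_0}} .$$
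For a set $I$ of rows, let $p_I(f)\propto\exp(-\lambda_0\sum_{i\in I}\ell_i(f))$. Call a set $J$ of at least $m_0$ rows *stable* if $p_I\approx_{1/4,\delta/5}p_{I'}$ for all $I,I'\subseteq J$ of size $m_0$.

> **Algorithm 3: Few trajectories**
> 1. Keep a uniformly random set of $m_1$ rows.
> 2. Find a largest stable set $J$ among them, and put $j=m_1-|J|$.
> 3. If $j+\mathrm{Laplace}(2)>K/2$, output the zero function. Otherwise sample from $p_I$, where $I$ consists of the first $m_0$ rows of $J$.

**Theorem A.2.** If $m\epsilon\ge C\log(N/\delta)$, Algorithm 3 is $(\epsilon,\delta)$-DP at trajectory level, and
$$\mathbb E\|\hat f-V\|^2\le C\bar\zeta+\widetilde O\Big(\frac\tau n(x+x^2)\Big).$$

**Theorem A.3.** Let $6H\le\tau\le n$, $m\epsilon\ge1$ and $\delta\le c/N$. The minimax risk of algorithms that are $(\epsilon,\delta)$-DP at trajectory level is at least
$$c\min\Big\{1,\ \frac\tau n\,x+\frac Hn\cdot\frac{x^2}{\log^2N}\Big\}.$$

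The last two theorems match up to logarithms when $\tau=O(H)$ or $x\le1$.

## B Proof of Theorem 5.2

We use two lemmas, proved in Appendix F. Write $\kappa=1-\gamma^k$. Since $k\le H$, we have $\kappa\ge1-e^{-k/H}\ge k/(2H)$.

**Lemma B.1 (The potential).** Let $z=(a,b)$ and $z'=(a',b')$ lie in $[0,1]^2$, and put
$$\mathcal B(z',z)=\Phi(z')-\Phi(z)-\nabla\Phi(z)\cdot(z'-z).$$

1. $|w(z)|\le\min\{3,\,4|a-b|\}$.
2. $(w(z')-w(z))^2+w(z)^2(a'-a)^2\le C\,\mathcal B(z',z)$.
3. If $T=(\rho,\rho)+(1-\kappa)z'$ with $0\le\rho\le\kappa$, then $\Phi(T)\le(1-\kappa)\Phi(z')$ and $|w(T)-w(z')|\le C\kappa|a'-b'|$.

**Lemma B.2 (Occupation sums).** Let $g:\mathcal S\to[0,1]$ and $Q=\sum_{t<n}g(s_t)$. For $|\theta|\le1/(10\tau)$,
$$\mathbb E\,e^{\theta(Q-\mathbb EQ)}\le\exp(12\,\theta^2\tau\,\mathbb EQ).$$

We also use the following consequence of Jensen's inequality:
$$\mathbb Ee^{Y_g}\le1\ \text{ for all }g\in\mathcal F\quad\Longrightarrow\quad\mathbb E\max_gY_g\le L.\tag{1}$$

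*Proof of Theorem 5.2.* All sums below also run over the $m$ episodes. Fix $g\in\mathcal F$ and put
$$z_t=(f^*(s_t),g(s_t)),\qquad T_t=(\rho_t,\rho_t)+\gamma^kz_{t+k},\qquad w_t=w(z_t),\qquad\mathcal B_t=\mathcal B(T_t,z_t),$$
where $\rho_t$ belongs to the window starting at $t$. Let $\Delta_t=(f^*-g)(s_t)$ and $e_t=(f^*-V)(s_t)$. The quantities $z_t,w_t,\Delta_t,e_t$ vanish for $t\ge n$. Set $Q_g=\sum_t\Delta_t^2$ and $A=\sum_te_t^2$, so that $\mathbb EA=N\zeta$.

**Signal.** The coordinates of $T_t-z_t$ are the TD errors of $f^*$ and $g$. By the symmetry of $\Phi$ and Lemma B.1(3),
$$\begin{aligned}X(f^*,g)+X(g,f^*)&=-\sum_t\nabla\Phi(z_t)\cdot(T_t-z_t)=\sum_t\big[\Phi(z_t)-\Phi(T_t)+\mathcal B_t\big]\\&\ge\sum_{t<k}\Phi(z_t)+\kappa\sum_{t\ge k}\Phi(z_t)+\sum_t\mathcal B_t=:\mathcal E_g .\end{aligned}\tag{2}$$
All three parts of $\mathcal E_g$ are nonnegative, and $\mathcal E_g\ge\kappa Q_g$.

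**Misspecification.** Let $\xi_t$ be the TD error of $V$ in window $t$. The TD error of $f^*$ is $\xi_t+\gamma^ke_{t+k}-e_t$. Summation by parts gives
$$\sum_tw_t(\gamma^ke_{t+k}-e_t)=\sum_te_{t+k}(\gamma^kw_t-w_{t+k})-\sum_{t<k}w_te_t .$$
Inserting $w(T_t)$ and using the three parts of Lemma B.1, we get
$$(\gamma^kw_t-w_{t+k})^2\le C\big(\kappa^2\Delta_t^2+\mathcal B_t+\kappa^2\Delta_{t+k}^2\big).$$
Also $\sum_{t<k}w_t^2\le16\sum_{t<k}\Phi(z_t)$. By Cauchy–Schwarz,
$$X(f^*,g)\le\sum_tw_t\xi_t+C\sqrt{A\,\mathcal E_g}.\tag{3}$$

**Noise.** Lemma B.1(2), applied with $z=z_t$ and $z'=T_t$, gives $w_t^2\,\mathrm{td}_{f^*}^2\le C\mathcal B_t$. Hence
$$\sum_tw_t^2\xi_t^2\le C(\mathcal E_g+A).\tag{4}$$
By the Bellman equation, the terms $w_t\xi_t$ with $t$ in a fixed residue class modulo $k$ are martingale differences. They are bounded by 3. Fix $0<\lambda\le1/6$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, the sum of $\lambda w_t\xi_t-\lambda^2w_t^2\xi_t^2$ over one residue class has exponential moment at most 1. Applying (1) to each class and adding,
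$$\mathbb E\max_g\sum_t\big(w_t\xi_t-\lambda w_t^2\xi_t^2\big)\le kL/\lambda.\tag{5}$$

Take $\lambda$ to be a small absolute constant. By (3)–(5) and the AM–GM inequality, there is a random variable $\Omega$ with $\mathbb E\Omega\le C(kL+N\zeta)$ such that $X(f^*,g)\le\mathcal E_g/4+\Omega/2$ for all $g$. With (2), this gives
$$\Lambda(f^*,g)\le2X(f^*,g)-\mathcal E_g\le\Omega-\tfrac12\kappa Q_g\qquad\text{for all }g.\tag{6}$$

**Selection.** By (6) and antisymmetry, $S(f^*)\le\Omega$ and $S(g)\ge\kappa Q_g/2-\Omega$. Lemma 3.1 gives
$$\kappa\,\mathbb EQ_{\hat f}\le4\,\mathbb E\Omega+4\Gamma L/\epsilon .$$
The last term is absent for the exact minimizer. Next, apply Lemma B.2 with $\theta=-1/(24\tau)$ to each episode. Independence of the episodes and (1) give
$$\mathbb E\max_g\big(\tfrac12N\|g-f^*\|^2-Q_g\big)\le24\tau L .$$
These two bounds, $\kappa\ge k/(2H)$, $H\le\tau$ and the triangle inequality prove the theorem for episodes.

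**Chains that do not terminate.** Extend each chain by $k$ unobserved steps and run the argument on its true windows. At most $k$ windows per row differ from the padded ones. The telescoping in (2) and the bounds (3) and (4) acquire $O(k)$ bounded terms per row. So (6) holds with $\Omega+Cmk$ in place of $\Omega$. This adds $Cmk/(\kappa N)\le CH/n$ to the risk. ∎

## C Proof of Theorem 5.3

The *cost* between two datasets is the least number of steps between neighbours needed to join them. For $k$-step methods we also allow, at no cost, steps between datasets with equal buffers.

**Lemma C.1.** Suppose two data laws have a coupling under which the cost is at most $10/\epsilon$ with probability at least $1/2$. If $\delta\le c\epsilon$, every test computed from the algorithm's output has error probabilities summing to at least $c$.

*Proof.* Free steps preserve the output law. If $D,D'$ are at cost at most $10/\epsilon$, iterating the DP inequality gives
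$$\mathbb P(\mathcal A(D)\in E)\ge e^{-10}\,\mathbb P(\mathcal A(D')\in E)-10\delta/\epsilon .$$
So on this pair the two errors sum to at least $e^{-10}-10\delta/\epsilon$. Average over the coupling. ∎

**The hard processes.** Let $d=\lfloor L\rfloor$, $\sigma\in\{0,1\}^d$ and $\beta\le1/50$. An episode consists of $\lfloor n/h\rfloor$ *slots* of length $h\le\tau$, followed by $\bot$. Each slot independently follows lane $j\in\{1,\dots,d\}$ with probability $\beta/d$ each. Otherwise it follows an idle lane with zero rewards.

A lane is a deterministic path through $h$ distinct states. Different lanes and slots use disjoint sets of states, so the process is a Markov chain. Slots are independent, so Assumption 3.2 holds. Take $\mathcal F=\{V_\sigma\}$, which has at most $2^d\le e^L$ elements. We use two kinds of lanes.

- *Reward lanes.* Here $h=\lfloor\tau\rfloor$, and every state of lane $j$ pays reward $\sigma_j$. The first $\lceil h/2\rceil$ states are the *test states*.
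- *Order lanes.* Here $h=4H$, and lane $j$ has four blocks $\mathsf A,\mathsf B,\mathsf C,\mathsf D$ of $H$ states each. They are traversed as $\mathsf{ABCD}$ if $\sigma_j=1$, and as $\mathsf{ACBD}$ if $\sigma_j=0$. States in $\mathsf B$ pay 1 and all others pay 0. The test states are those of $\mathsf A$.

We have $1/8\le\gamma^H\le1/e$. At a test state of lane $j$, the current slot contributes to $V_\sigma$ an amount that depends on $\sigma$ only through $\sigma_j$. For both kinds of lanes, its two values differ by at least $\gamma^H(1-\gamma^H)^2\ge1/25$. Later slots contribute between 0 and $\beta$.

Thresholding the estimate at a test state therefore gives a test for $\sigma_j$, and a wrong answer implies an error of at least $1/100$ at that state. The weights of the test states in $\|\cdot\|^2$ do not depend on $\sigma$, and they sum to at least $\beta/8$. Averaging over uniform $\sigma$ gives the following.

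> (∗) If every test between two processes that differ in one bit of $\sigma$ has total error at least $c$, then the risk is at least $c\beta$.

Couple two processes that differ only in $\sigma_j$ by giving them the same lane choices. Let $\nu$ be the number of visits to lane $j$ in the dataset.

**Lemma C.2 (Rearrangement).** For order lanes and $k$-step methods, the cost between the coupled datasets is at most $12k\nu$ at transition level, and at most $2+24k\nu/n$ at trajectory level.

*Proof.* Rewards are determined by states, so we regard a row as a word whose letters are states. A window is a subword of length $k+1$. Changing one letter changes at most two triples.

*Transition level.* At each visit, in both datasets, overwrite the last $k$ letters of $\mathsf A$, $\mathsf B$ and $\mathsf C$ with a fixed word $\mathsf W$ of length $k$. This changes at most $12k\nu$ triples in all. The two resulting datasets are related by $\nu$ swaps of the form
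$$\mathsf{P\,W\,B'\,W\,C'\,W\,Q}\ \longleftrightarrow\ \mathsf{P\,W\,C'\,W\,B'\,W\,Q}.$$
On either side, each window lies in exactly one of the pieces $\mathsf{PW}$, $\mathsf{WB'W}$, $\mathsf{WC'W}$, $\mathsf{WQ}$. So the swaps preserve the buffer and are free.

*Trajectory level.* For words $\mathsf X,\mathsf Y$ of length at least $k$, let $J(\mathsf X,\mathsf Y)$ be the multiset of windows that cross the boundary in $\mathsf{XY}$. It depends only on the last $k$ letters of $\mathsf X$ and the first $k$ letters of $\mathsf Y$. In any context, replacing $\mathsf{ABCD}$ by $\mathsf{ACBD}$ changes the buffer by the signed multiset
$$\Xi=J(\mathsf A,\mathsf C)+J(\mathsf C,\mathsf B)+J(\mathsf B,\mathsf D)-J(\mathsf A,\mathsf B)-J(\mathsf B,\mathsf C)-J(\mathsf C,\mathsf D).$$

Let $\mathsf a$ be the last $k$ letters of $\mathsf A$, and $\mathsf d$ the first $k$ letters of $\mathsf D$. Let $\mathsf b$ be the first $k$ letters of $\mathsf B$ followed by its last $k$ letters, and define $\mathsf c$ from $\mathsf C$ in the same way. Replacing $\mathsf{abcd}$ by $\mathsf{acbd}$ also changes the buffer by $\Xi$. These words have length $6k\le n$, so one row holds at least $n/(12k)$ of them.

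Put $u=\lceil12k\nu/n\rceil$. If $u\ge m$, replacing every row costs at most $u$. Otherwise, let $\nu'\le\nu$ count the visits outside the first $u$ rows.

- In the dataset that uses $\mathsf{ABCD}$, overwrite the first $u$ rows with a total of $\nu'$ copies of $\mathsf{acbd}$, padded with $\bot$.
- In the dataset that uses $\mathsf{ACBD}$, do the same with $\mathsf{abcd}$, in the same positions.

The two buffers now differ by $\nu'\Xi-\nu'\Xi=0$. So the cost is at most $2u\le2+24k\nu/n$. ∎

*Proof of Theorem 5.3.* We have $\mathbb E\nu\le N\beta/(hd)$. Given $\nu_0>0$, choose $\beta=\min\{1/50,\ hd\nu_0/(2N)\}$. By Markov's inequality, $\nu<\nu_0$ with probability at least $1/2$. Use the following choices.

| Case | Lanes | Bound on the cost | $\nu_0$ |
|---|---|---|---|
| (a) | reward | datasets coincide if $\nu=0$ | $1$ |
| (b) | reward | $h\nu$ | $1/(h\epsilon)$ |
| (c) | reward | $\nu$ | $1/\epsilon$ |
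| (d) | order | $12k\nu$ | $1/(2k\epsilon)$ |
| (e) | order | $2+24k\nu/n$ | $n/(3k\epsilon)$ |

In (a), every test has total error at least $1/2$. In (b)–(e), the cost is at most $10/\epsilon$ when $\nu<\nu_0$, so Lemma C.1 applies. By (∗), the risk is at least $c\min\{1,hL\nu_0/N\}$. This is the claimed bound in each case.

For (f), use order lanes. Flipping $\sigma_j$ replaces three triples in the multiset of transitions of each visit. So the law of one observation changes by at most $3\beta/(4Hd)$ in total variation. Take $\beta=\min\{1/50,\ Hd/(N\epsilon)\}$ and couple the observations optimally. The expected number that differ is at most $1/\epsilon$. Markov's inequality, Lemma C.1 and (∗) finish the proof. ∎

## D Proof of Theorems A.1 and A.2

Let $U_i(f)=\ell_i(f)-\ell_i(V)$ and $R_f=n\|f-V\|^2/(100\tau)$. Write $R_*=R_{f^*}$, so that $R_*\le\bar R$. The next lemma is proved in Appendix F.

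**Lemma D.1.** We have $\mathbb EU_i(f)=R_f$, and $\mathbb E\,e^{\lambda(U_i(f)-R_f)}\le e^{\lambda^2R_f}$ for $|\lambda|\le1$.

Let $Y=U_i(g)-U_i(f^*)$. For $0\le\lambda\le1/4$, Cauchy–Schwarz and Lemma D.1 give
$$\mathbb Ee^{-\lambda Y}\le\exp\big(-\tfrac12\lambda R_g+\tfrac32\lambda R_*\big).\tag{7}$$

*Proof of Theorem A.1.* Replacing a row changes each score by at most $2b$, so privacy follows from Lemma 3.1.

Lemma D.1 implies $\mathrm{Var}\,U_i(f)\le2R_f$. If $R_g+R_*\le1$, this gives $\mathbb EY^2\le6(R_g+R_*)$. Hence in all cases $\mathbb P(Y>b)\le\min\{1,R_g+R_*\}$. By (7),
$$\mathbb E\,e^{-\mathrm{clip}_b(Y)/4}\le e^{-R_g/8+3R_*/8}+e^{-b/4}\min\{1,R_g+R_*\}.$$
Put $v_g=\min\{R_g,b\}$. We bound the right side in two cases.

- If $R_g<6R_*$, it is at most $e^{3R_*/8}+7R_*\le e^{8R_*}$.
- If $R_g\ge6R_*$, it is at most $e^{-v_g/16}(1+2v_ge^{-3b/16})\le e^{-v_g/32}$, because $b\ge30$.

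In both cases it is at most $\exp(9R_*-v_g/32)$. Therefore $\Omega=\max_g[\Lambda(f^*,g)+mv_g/8]$ satisfies $\mathbb Ee^{\Omega/4}\le e^{L+9mR_*}$.

We have $S(f^*)\le\Omega$ and $S(g)\ge mv_g/8-\Omega$. By Markov's inequality and Lemma 3.1, with probability at least $1-2e^{-y}$,
$$v_{\hat f}\le576R_*+\frac{35\,b\,(L+y)}{m\epsilon}.$$
When $L$ and $y$ are at most $m\epsilon/140$, the right side is below $b$, so it bounds $R_{\hat f}$ itself. Integrating over $y$ and using $\|\hat f-V\|\le1$,
$$\mathbb E\|\hat f-V\|^2\le C\Big(\zeta+\frac\tau n\,bx\Big)+2e^{-m\epsilon/140}.$$
If $m\epsilon\ge C(L+\log n)$, this is at most $C(\bar\zeta+\tau x/n)$. ∎

*Proof of Theorem A.2.* The hypothesis ensures $m_0\ge m\epsilon/8$.

**Privacy.** This part follows the deletion-stability argument of [8]. We first show that steps 2 and 3 are $(1,\delta)$-DP on $m_1$ rows.

Every set of size $m_0$ is stable, and so is every subset of a stable set that has size at least $m_0$. So the values $j,j'$ on neighbouring inputs differ by at most 1, and the Laplace test is $(1/2,0)$-DP.

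If $\max\{j,j'\}\ge K$, both runs output zero with probability at least $1-e^{-K/4}\ge1-\delta$. Otherwise the two chosen stable sets share at least $m_1-2(K-1)-1\ge m_0$ unchanged rows. Let $I_0$ consist of $m_0$ of them. Both sampling laws are $(1/4,\delta/5)$-close to $p_{I_0}$, hence $(1/2,\delta/2)$-close to each other. Composing with the test gives $(1,\delta)$-DP.

Running a $(1,\delta)$-DP algorithm on a uniformly random fraction $q$ of the rows is $(\log(1+q(e-1)),q\delta)$-DP [2]. Here $q\le\epsilon/2$, so Algorithm 3 is $(\epsilon,\delta)$-DP.

**Localization.** Put $\beta=e^{-K^2}$ and $\mathcal F_0=\{f:R_f\le R_0\}$, which contains $f^*$. Since $R_0/\sqrt{1+R_0}\ge y_0$, we have $\lambda_0m_0R_0\ge4L+8K^2$. Also
$$p_I(g)\le\exp\Big(-\lambda_0\sum_{i\in I}\big(U_i(g)-U_i(f^*)\big)\Big).$$
For $|I|=m_0$, inequality (7) and $R_0\ge6R_*$ give
$$\mathbb E\,p_I(\mathcal F\setminus\mathcal F_0)\le e^{L-\lambda_0m_0R_0/4}\le\beta^2 .$$
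So $p_I(\mathcal F\setminus\mathcal F_0)\le\beta$ with probability at least $1-\beta$.

**Stability.** Fix $I,I'$ of size $m_0$ among the kept rows, and let $h=|I\setminus I'|=|I'\setminus I|\le2K$. On $\mathcal F_0$, define a distribution $q$ and a function $Z$ by
$$q(f)\propto\exp\Big(-\lambda_0\sum_{i\in I\cap I'}U_i(f)-\lambda_0hR_f\Big),\qquad Z(f)=\lambda_0\sum_{i\in I\setminus I'}\big(U_i(f)-R_f\big).$$
Then $p_I(\cdot\mid\mathcal F_0)\propto qe^{-Z}$, and $Z$ is independent of $q$. For $f\in\mathcal F_0$, Lemma D.1 gives
$$\mathbb E\,e^{\pm41K^2Z(f)}\le\exp\big(2K(41K^2\lambda_0)^2R_0\big)\le e^{1/2}.$$

Let $\mathcal N=\{f\in\mathcal F_0:|Z(f)|>1/20\}$. On $\mathcal N$ we have $1+e^{-Z}\le2\beta^2e^{41K^2|Z|}$. Therefore
$$\mathbb E\sum_{f\in\mathcal N}q(f)\big(1+e^{-Z(f)}\big)\le7\beta^2 ,$$
and this sum is at most $\beta$ with probability at least $1-7\beta$.

On that event, $\sum_fq(f)e^{-Z(f)}\in[e^{-1/16},e^{1/16}]$. Thus $p_I(\cdot\mid\mathcal F_0)$ and $q$ are within a factor $e^{1/8}$ outside $\mathcal N$, and each gives $\mathcal N$ mass at most $2\beta$. The same argument applies to $I'$, with the same $q$. Together with localization, $p_I\approx_{1/4,7\beta}p_{I'}$ with probability at least $1-16\beta$. Note that $7\beta\le\delta/5$.

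**Conclusion.** There are at most $N^{4K}\le e^{K^2/2}$ pairs $I,I'$. So with probability at least $1-CN^{-2}$, the set of all kept rows is stable, the test passes, and the output lies in $\mathcal F_0$. The risk is at most $100\tau R_0/n+CN^{-2}$. Since $y_0\le CK^5x$ and $N^{-2}\le\tau x/n$, the theorem follows. ∎

## E Proof of Theorem A.3

Since $1/N\le\epsilon$, Theorem 5.3(c) gives the term $\tau x/n$. If $L\le C\log N$, this term dominates the other, because $m\epsilon\ge1$. So assume $d=\lfloor L/(C\log N)\rfloor\ge1$.

**The processes.** Use $n_0=\lfloor n/(2H)\rfloor$ independent slots of length $2H$. Each slot chooses a lane $j\in\{1,\dots,d\}$ uniformly. It first visits $H$ test states with reward 0. It then visits $H$ states with reward 1 with probability $p_j$, and $H$ other states with reward 0 otherwise.

At a test state of lane $j$, the value is $V_p=ap_j+a'\bar p$, where $\bar p$ is the average of the coordinates of $p$. The coefficients $a\ge1/16$ and $a'\ge0$ depend only on the slot and the position. Let $\|\cdot\|_0$ be the restriction of $\|\cdot\|$ to the test states, which does not depend on $p$. Then $\|V_p-V_q\|_0^2\ge c|p-q|^2/d$, where $|\cdot|$ is the Euclidean norm.

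Let $\hat V$ be a private estimate, which we may take to be $[0,1]$-valued. Let $\hat p\in[0,1]^d$ minimize $\|\hat V-V_{\hat p}\|_0$. Then $\hat p$ is private, and $|\hat p-p|^2/d\le C\|\hat V-V_p\|_0^2$.

**Score attack.** Draw $p$ from the density $\pi(p)\propto\prod_j\cos^2(2\pi(p_j-\frac12))$ on $[\frac14,\frac34]^d$. This density vanishes on the boundary and has $\mathbb E|\nabla\log\pi(p)|^2\le Cd$. Put $\alpha^2=\mathbb E|\hat p-p|^2$.

Let $Z_i$ be the gradient in $p$ of the log-likelihood of row $i$. Given $p$, it has mean zero, covariance at most $(6n_0/d)\,\mathrm{Id}$, and $\ell_1$ norm at most $4n_0$. Put $Y_i=\langle\hat p-p,Z_i\rangle$. Integration by parts in each $p_j$ gives
$$d=\mathbb E\langle\hat p-p,\nabla\log\pi(p)\rangle+\sum_i\mathbb EY_i\le C\alpha\sqrt d+\sum_i\mathbb EY_i .$$

Define $Y_i'$ like $Y_i$, but compute $\hat p$ after replacing row $i$ by an independent copy. Then $\mathbb EY_i'=0$ and $\mathbb E|Y_i'|\le\alpha\sqrt{6n_0/d}$. Both variables are bounded by $4n_0$ in absolute value. Applying DP to their positive and negative parts,
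$$\mathbb EY_i\le2\epsilon\,\mathbb E|Y_i'|+8n_0\delta .$$
Since $8mn_0\delta\le1/2$, we obtain $d/2\le C\alpha\sqrt d+5m\epsilon\alpha\sqrt{n_0/d}$. Hence
$$\mathbb E\|\hat V-V_p\|_0^2\ge c\min\Big\{1,\ \frac Hn\cdot\frac{d^2}{m^2\epsilon^2}\Big\}.\tag{8}$$

**A finite class.** Let $\mathcal F$ consist of the $V_q$ with $q$ on a grid of mesh $\eta=c'N^{-3}$. Then $\log|\mathcal F|\le Cd\log N\le L$. Rounding $p$ to the grid changes $V_p$ by at most $\eta$, and the data law by at most $N\eta$ in total variation. So it changes the risk by at most $3N\eta$. The right side of (8) is at least $cN^{-2}$. For a small constant $c'$, some process on the grid therefore has risk at least half of that right side. ∎

## F Proof of Technical Lemmas

### F.1 Proof of Lemma B.1

Put $\Delta=a-b$, $M=2+a+b\in[2,4]$ and $u=\Delta/M\in[-\frac13,\frac13]$, with primes for $z'$. Then $\Phi=\Delta^2+Mu^2$ and $w=-(2\Delta+2u-u^2)$, which gives part 1. The formula for $w$ also gives
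$$|w(z')-w(z)|\le2|\Delta'-\Delta|+3|u'-u|.\tag{9}$$

In the coordinates $(\Delta,M)$, the gradient of $\Delta^2/M$ is $(2u,-u^2)$. Substituting,
$$\mathcal B(z',z)=(\Delta'-\Delta)^2+M'(u'-u)^2 .$$
So $\Phi$ is convex, and (9) bounds the first term in part 2. For the second term, combine $|w(z)|\le16|u|$ with the identities
$$2(a'-a)=(\Delta'-\Delta)+(M'-M),\qquad u(M'-M)=(\Delta'-\Delta)-M'(u'-u).$$

For part 3, $T$ is a convex combination of $z'$ and the point $(\rho/\kappa,\rho/\kappa)$, where $\Phi$ vanishes. This gives the bound on $\Phi(T)$. Finally, $\Delta(T)=(1-\kappa)\Delta'$ and $|M(T)-M'|\le2\kappa$. So $|u(T)-u'|\le\kappa|\Delta'|$, and (9) applies. ∎

### F.2 Proof of Lemma B.2

Let $\psi(y)=e^{y-y^2}$. Since $\psi''=((1-2y)^2-2)\psi$, this function is concave on $[-\frac15,\frac15]$. Write $\mathbb E_t$ for expectation given the history up to $s_t$.

Put $a_t=g(s_t)-\mathbb Eg(s_t)$ and $h_t=\mathbb E_t\sum_{u=t}^{n-1}a_u$. Assumption 3.2 gives $|h_t|\le\tau$. Also $\mathbb E_th_{t+1}=h_t-a_t$, $h_n=0$ and $\mathbb Eh_0=0$. For $|\lambda|\le1/(5\tau)$, Jensen's inequality gives $\mathbb E\psi(\lambda h_0)\le1$ and
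$$\mathbb E_t\psi(\lambda h_{t+1})\le\psi(\lambda h_t-\lambda a_t)\le\psi(\lambda h_t)\exp\big(-\lambda a_t+2\lambda^2\tau|a_t|\big).$$
Iterating, and using $\sum_t|a_t|\le Q+\mathbb EQ$,
$$\mathbb E\exp\big(\lambda(Q-\mathbb EQ)-2\lambda^2\tau(Q+\mathbb EQ)\big)\le1 .$$
With $\theta=\lambda-2\lambda^2\tau$, this reads $\mathbb Ee^{\theta(Q-\mathbb EQ)}\le\exp(4\lambda^2\tau\,\mathbb EQ)$. Every $|\theta|\le1/(10\tau)$ arises from some such $\lambda$, and $|\lambda|\le\frac53|\theta|$. ∎

### F.3 Proof of Lemma D.1

Drop the index $i$. Put $V_t=V(s_t)$ and $\Delta_t=f(s_t)-V_t$, and let
$$Q=\sum_t\Delta_t^2,\qquad W=\sum_t\Delta_t(G_t-V_t).$$
Then $100\tau\,U(f)=Q-2W$ and $\mathbb EW=0$, which gives the mean.

Let $T_u=(1-\gamma)r_u+\gamma V_{u+1}\in[0,1]$ and $\eta_u=\sum_{t\le u}\gamma^{u-t}\Delta_t$. Then $\mathbb E_uT_u=V_u$ and $W=\sum_u\eta_u(T_u-V_u)$. Moreover $|\eta_u|\le H$, and $\sum_u\eta_u^2\le Q/(1-\gamma)^2$ by Young's convolution inequality.

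For $|\lambda|\le1/(5H)$, Jensen's inequality gives $\mathbb E_u\psi(\lambda\eta_uT_u)\le\psi(\lambda\eta_uV_u)$. Hence
$$\mathbb E\exp\Big(\lambda W-\lambda^2\sum_u\eta_u^2(T_u^2-V_u^2)\Big)\le1 .$$
By convexity, $T_u^2\le1-\gamma+\gamma V_{u+1}^2$. From $\eta_{u+1}=\gamma\eta_u+\Delta_{u+1}$ we get
$$\gamma\eta_u^2-\eta_{u+1}^2\le(1-\gamma)\eta_u^2+2|\eta_u\Delta_{u+1}|.$$
Shifting the index, and using $V_n=0$ and $0\le V\le1$,
$$\sum_u\eta_u^2(T_u^2-V_u^2)\le2(1-\gamma)\sum_u\eta_u^2+2\sum_u|\eta_u\Delta_{u+1}|\le4HQ .$$
Therefore
$$\mathbb E\exp(\lambda W-4\lambda^2HQ)\le1\qquad\text{for }|\lambda|\le1/(5H).\tag{10}$$

Now let $|\mu|\le1/(100\tau)$. By Cauchy–Schwarz,
$$\Big(\mathbb E\,e^{\mu(Q-\mathbb EQ-2W)}\Big)^2\le\mathbb E\,e^{-4\mu W-64\mu^2HQ}\cdot\mathbb E\,e^{2\mu(Q-\mathbb EQ)+64\mu^2HQ}.$$
The first factor is at most 1 by (10). For the second, apply Lemma B.2 with $\theta=2\mu+64\mu^2H$, which satisfies $|\theta|\le3|\mu|$. This bounds it by $\exp(172\mu^2\tau\,\mathbb EQ)$. Taking $\mu=\lambda/(100\tau)$ with $|\lambda|\le1$ gives $\mathbb E\,e^{\lambda(U(f)-R_f)}\le e^{0.86\lambda^2R_f}$. ∎
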